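# Hub Highways: A Kurtosis Threshold for Navigable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph on $n$ data points is navigable if greedy routing leads from every point to every other point. Average degree about $\sqrt n$ always suffices, and it is necessary for random sign vectors. The hub highway hypothesis, so far supported by experiments, holds that routing in high dimensions is carried by a small set of hubs. We prove a precise form of this hypothesis, and determine the optimal sparsity, for data with i.i.d. sub-Gaussian coordinates in any dimension $d\gg\log n$. The answer depends only on the kurtosis $\kappa$ of the coordinates. The least average degree of a navigable graph is $n^{\alpha(\kappa)+o(1)}$, where

$$\alpha(\kappa)=\frac{\big(2-\sqrt{\kappa-1}\big)_+}{2+\sqrt{\kappa+3}}.$$

For Gaussian data the exponent is about $0.132$. For $\kappa>5$ the least average degree is bounded, and it converges to $\lfloor 4/(\kappa-5)\rfloor+2$ whenever $4/(\kappa-5)$ is not an integer. Every navigable graph that beats $\sqrt n$ by a polynomial factor sends almost all routes, at their first step, into a polynomially small fraction of the points. Finally, the standard edge pruning rule misses the optimum by a polynomial factor whenever $1<\kappa<5$.

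**Keywords:** nearest neighbor search, navigable graphs, high-dimensional data, hubness, reverse nearest neighbors, kurtosis

## 1 Introduction

Nearest neighbor search underlies retrieval, recommendation and many nonparametric learning methods. Its main families of techniques are tree-based, hashing-based, quantization-based and graph-based. Graph-based methods, such as HNSW [13], NSG [8] and DiskANN [18], store a directed graph on the data and answer a query by repeatedly moving to the out-neighbor closest to it. The basic correctness property of such a graph is *navigability*: if the query is a data point, the walk reaches it from any start.

This work concerns how sparse a navigable graph can be in high dimensions. Diwan et al. [7] showed that average degree $O(\sqrt{n\log n})$ suffices for every dataset. They also showed that random sign vectors need average degree $n^{1/2-\varepsilon}$, already in dimension $O_\varepsilon(\log n)$. Conway et al. [5] and Khanna et al. [10] approximate the sparsest navigable graph within a logarithmic factor, which leaves open how sparse that graph is. Better degree bounds are known under bounded doubling dimension [9] and for relaxed forms of navigability [4]. Analyses of graph search on random data have concentrated on the sphere [11, 12, 16].

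Sign vectors and points on a sphere all have the same norm. When norms vary, high-dimensional data exhibit *hubness*: a few points occur in a large share of the nearest neighbor lists [15, 17]. Munyampirwa et al. [14] observed that removing the hierarchy from HNSW costs little in high dimensions. To explain this they proposed the *hub highway hypothesis*: hubs form a small, well-connected set that carries the early steps of the search and takes over the role of the hierarchy.

Two questions therefore arise. Do hubs break the $\sqrt n$ barrier, and by how much? Must a sparse navigable graph route through them? To our knowledge neither had been answered, even for Gaussian data.

We answer both for i.i.d. coordinates, using the idea behind Angiulli's outlier score CFOF [2]. That score fixes the number of reverse neighbors of a point and lets the neighborhood width adapt. In high dimensions the resulting width is governed by the standardized squared norm of the point and by the kurtosis [1, 2]. We show that the same adaptive width determines how many out-edges the point needs. The formulas of [1, 2] are central limit approximations. Navigability depends on events of polynomially small probability and on edges chosen after seeing the data, so we develop the corresponding tail estimates.

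Our main result is the exponent $\alpha(\kappa)$ above, with matching upper and lower bounds. It is below $1/2$ for every $\kappa>1$. The case $\kappa=1$ is exactly that of fair two-valued coordinates, so the example of [7] is the only one in this class that meets the $\sqrt n$ barrier. At $\kappa=5$ there is a phase transition, beyond which a linear number of edges suffices.

The analysis has three further consequences. First, hub routing is forced in every navigable graph of average degree $n^{1/2-\varepsilon}$, however it is built. Second, a single-layer graph with nearly optimal exponent routes every pair in a bounded number of hops. Third, the usual pruning rule is polynomially suboptimal on uniform and Gaussian data. Such a gap was known for worst-case instances [10].

Section 2 defines the navigation degree and relates it to CFOF. Section 3 computes it and proves the hub highway property. Section 4 gives the constructions and treats $\kappa>5$. Section 5 concludes.

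## 2 The Navigation Degree

We first reduce the problem to one quantity per point (Section 2.1), and then bound that quantity through reverse neighborhoods (Section 2.2).

### 2.1 Definition

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct points, identified with their indices. Each *target* $t$ ranks all points by Euclidean distance from $x_t$, with ties broken by index. Thus $t$ comes first in its own ranking. Greedy routing toward $t$ moves from $s$ to its best-ranked out-neighbor, provided that this neighbor precedes $s$.

**Definition 2.1 (Navigation degree).** A set $S$ of points other than $s$ is *valid for $s$* if, for every $t\ne s$, some point of $S$ precedes $s$ in the ranking of $t$. The *navigation degree* $\deg(s)$ is the least size of a valid set.

A graph is navigable exactly when all its out-neighborhoods are valid. These are separate covering problems, as observed in [5, 10]. Hence the least average out-degree of a navigable graph is

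$$D_n=\frac1n\sum_s\deg(s).$$

### 2.2 Relationship with the hubness phenomenon

Let $\mathrm{NN}_k(t)$ be the first $k$ points in the ranking of $t$, and let $N_k(s)=|\{t:s\in\mathrm{NN}_k(t)\}|$. The score of [2] is

$$\mathrm{CFOF}_\varrho(s)=\min\{k/n: N_k(s)\ge\varrho n\}.$$

Let $\tau_k$ be the least size of a set that meets every $\mathrm{NN}_k(t)$.

**Theorem 2.2.** *For every dataset, every $s$ and every $\varrho\in(1/n,1]$,*

$$\deg(s)\le\varrho n+\tau_k,\qquad\text{where } k=n\,\mathrm{CFOF}_\varrho(s)-1 .$$

*Proof.* Link $s$ to the fewer than $\varrho n$ targets $t$ with $s\in\mathrm{NN}_k(t)$, and to a smallest set meeting every $\mathrm{NN}_k(t)$. For any remaining target, that set contains a point that precedes $s$. ∎

The construction of [7] uses these two kinds of edges, with a common width $k\approx\sqrt{n\log n}$. With hubs, a common width is wasteful. Most points have few reverse neighbors even at much larger widths, and at those widths a few hubs meet every list. We will see that Theorem 2.2, optimized over $\varrho$, is tight on random data up to a factor $n^{o(1)}$.

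## 3 Sparsity of Navigable Graphs in High Dimensions

Sections 3.1 and 3.2 give the model and the tail estimates. Section 3.3 computes the navigation degree of each point, and Section 3.4 computes the average. Section 3.5 proves the hub highway property. Section 3.6 treats pruning.

### 3.1 Preliminaries

All coordinates of all points are independent copies of a fixed sub-Gaussian variable $\xi$. Translation and scaling preserve rankings, so we assume $\mathbf E\xi=0$ and $\mathbf E\xi^2=1$. The kurtosis is $\kappa=\mathbf E\xi^4$. We assume $\kappa>1$ and put

$$L=\ln n,\qquad c=\tfrac12\sqrt{\kappa-1},\qquad \sigma=\sqrt{1+c^2}=\tfrac12\sqrt{\kappa+3}.$$

Throughout, $n\to\infty$ and $d/L\to\infty$. We write *whp* for "with probability tending to one". Terms $o(1)$ are uniform over the points and sets under discussion.

**Definition 3.1 (Height and affinity).** For $x,y\in\mathbb R^d$ let

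$$z(x)=\frac{d-\|x\|^2}{\sqrt{2(\kappa-1)dL}},\qquad w(x,y)=\frac{\langle x,y\rangle}{\sqrt{2dL}}.$$

The *height* of $u$ is $z_u=z(x_u)$. For $u\neq t$, put $w_{ut}=w(x_u,x_t)$. The *affinity* of $u$ to $t$ is $A_{ut}=cz_u+w_{ut}$.

The height is the squared norm standard score of [2], divided by $-\sqrt{2L}$. Expanding the square gives

$$\|x_u-x_t\|^2=d+\|x_t\|^2-2\sqrt{2dL}\,A_{ut}.$$

Hence each target ranks the other points by decreasing affinity.

Let $K=(d/L)^{1/4}$ and $\varepsilon_n=\max\{1/K,\ 2\mathbf E[\xi^2\mathbf 1_{|\xi|>K}]\}$, so that $\varepsilon_n\to0$. Call a family of vectors *regular* if every member $y$, and every other member $y'$, satisfy

$$\big|\|y\|^2-d\big|\le\varepsilon_nd,\quad \Big|\sum_jy_j\Big|\le\varepsilon_nd,\quad \sum_jy_j^2\mathbf 1_{|y_j|>K}\le\varepsilon_nd,\quad |\langle y,y'\rangle|\le\varepsilon_nd .$$

Each condition concerns a sum of i.i.d. subexponential variables, and $\varepsilon_n^2d/L\to\infty$. By Bernstein's inequality the dataset is regular with probability $1-n^{-\omega(1)}$. In particular its points are distinct whp. Irregular tuples contribute only $n^{-\omega(1)}$ to the union bounds and expectations below, and we omit them.

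### 3.2 Joint tails of heights and inner products

Let $X$ be a fresh point with the law of the data. For a closed convex set $C$ with nonempty interior, put $I(C)=\min_{v\in C}\|v\|^2$.

**Lemma 3.2.** *Fix $m\ge0$ and such a set $C\subseteq\mathbb R^{1+m}$. Uniformly over regular families $y_1,\dots,y_m$,*

$$\Pr\big[(z(X),w(X,y_1),\dots,w(X,y_m))\in C\big]=n^{-I(C)+o(1)}.$$

*Proof.* Call the random vector $V$. Let $\psi(p,q)=\ln\mathbf E e^{p(1-\xi^2)+q\xi}$. Near the origin,

$$\psi(p,q)=\tfrac12\big((\kappa-1)p^2-2pq\,\mathbf E\xi^3+q^2\big)+o(p^2+q^2).\tag{1}$$

Cauchy–Schwarz and sub-Gaussianity also give $0\le\psi(p,q)=O(p^2+q^2)$ for small $|p|$ and all $q$.

For fixed $\lambda\in\mathbb R^{1+m}$ we have $\ln\mathbf Ee^{L\langle\lambda,V\rangle}=\sum_{j=1}^d\psi(p,q_j)$, where

$$p=\lambda_0\sqrt{\frac{L}{2(\kappa-1)d}},\qquad q_j=\sqrt{\frac L{2d}}\sum_{i=1}^m\lambda_iy_{ij}.$$

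Coordinates with $\max_i|y_{ij}|>K$ satisfy $p^2+q_j^2=O(L/d)\max_iy_{ij}^2$. By regularity they contribute $o(L)$ in total, both to $\psi$ and to the quadratic form in (1). On the other coordinates $(p,q_j)\to0$ uniformly, so (1) applies. Regularity also gives

$$\sum_jq_j^2=\frac L2\sum_{i\ge1}\lambda_i^2+o(L),\qquad p\sum_jq_j=o(L).$$

Therefore $L^{-1}\ln\mathbf Ee^{L\langle\lambda,V\rangle}\to\|\lambda\|^2/4$.

The Gärtner–Ellis theorem [6, Theorem 2.3.6] states that a finite differentiable limit of this kind implies a large deviation principle whose rate is its Legendre transform. Here the speed is $L$ and the rate is $\|v\|^2$. The upper and lower bounds agree on $C$, since $C$ is the closure of its interior. The argument applies to every sequence of regular families, which gives uniformity. ∎

**Lemma 3.3.** *Fix $m$ and $C$ as above. Whp, for all distinct $i_1,\dots,i_m$, the number of other points $u$ with $(z_u,w_{ui_1},\dots,w_{ui_m})\in C$ is $n^{1-I(C)+o(1)}$ if $I(C)<1$, and at most $n^{o(1)}$ otherwise. Moreover, whp:*

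*(a) $|z_u|\le1+o(1)$ and $|w_{ut}|\le2$ for all $u\ne t$.*

*(b) For every $j$, the $j$-th largest height is at most $\sqrt{1-\log_nj}+o(1)$.*

*(c) For fixed $y\ge0$, all $s\ne u$ and all real $y'$, at most $n^{o(1)}\big(1+n^{1-y^2-(y'_+)^2}\big)$ other points $t$ satisfy $w_{st}\ge y$ and $w_{ut}\ge y'$.*

*Proof.* Given $x_{i_1},\dots,x_{i_m}$, the count is binomial with mean $\mu=n^{1-I(C)+o(1)}$. By Chernoff's bounds it lies in $[\mu/2-L^2,\,2\mu+L^2]$ except with probability $e^{-\Omega(L^2)}$. A union bound over the $n^m$ tuples proves the first claim.

Part (a) follows from Lemma 3.2 and a union bound.

For (b), the first claim shows that $n^{1-\zeta^2+o(1)}$ points have height at least $\zeta$, for each fixed $\zeta\in[0,1)$. Apply this on an arbitrarily fine finite grid, and use (a).

For (c), drop the second condition if $y'<0$, and use (a) if $y'>2$. Otherwise round $y'$ down to an arbitrarily fine finite grid and apply the first claim. ∎

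### 3.3 Theoretical navigation degree of a point

For $a\in[0,1]$ define

$$H(a)=\max_{0\le b\le a}\big(c\sqrt{1-b}+\sqrt b\big),\qquad g(a)=\frac{H(a)-\sqrt{1-a}}{c}.$$

Informally, $H(a)$ is the best affinity that $n^a$ points can offer to a typical target. The maximum is attained at $b=\min\{a,1/\sigma^2\}$, and $H(a)=\sigma$ for $a\ge1/\sigma^2$.

The function $g$ is continuous and strictly increasing, with $g(0)=1-1/c$ and $g(1)=\sigma/c>1$. Let $\delta(z)=0$ for $z\le g(0)$, and $\delta(z)=g^{-1}(z)$ for $g(0)\le z\le g(1)$.

For the upper bound, we link $s$ to the highest points and to the points most aligned with it:

$$S_a(s)=\big\{u\ne s:\ z_u\ge\sqrt{1-a}\ \text{ or }\ w_{su}\ge\sqrt{1-a}\big\}.$$

**Lemma 3.4.** *Fix $a\in(0,1)$ and $\varepsilon>0$. Whp:*

*(a) For every $t$ there is $u\ne t$ with $z_u\ge\sqrt{1-a}$ and $A_{ut}\ge H(a)-\varepsilon$.*

*(b) $|S_a(s)|\le n^{a+o(1)}$ for every $s$.*

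*(c) If $z_s\le g(a)-2\varepsilon/c$, then every $t\ne s$ either lies in $S_a(s)$ or has some $u\in S_a(s)$ with $A_{ut}>A_{st}+\varepsilon$. In particular $S_a(s)$ is valid for $s$.*

*Proof.* Let $b=\min\{a,1/\sigma^2\}>0$. The set $\{(z,w):z\ge\sqrt{1-a},\ cz+w\ge H(a)-\varepsilon\}$ contains the point $(\sqrt{1-b},(\sqrt b-\varepsilon)_+)$, whose norm is less than one. Lemma 3.3 gives (a). It also gives (b).

For (c), let $t\notin S_a(s)$. Then $A_{st}<cz_s+\sqrt{1-a}\le H(a)-2\varepsilon$. The point $u$ from (a) therefore differs from $s$ and has the required properties. ∎

The lower bound must cover out-neighborhoods chosen with full knowledge of the data. The next lemma shows that every small valid set contains a group of sufficiently high points.

**Lemma 3.5.** *Fix $a\in(0,1)$ and $\varepsilon>0$. Whp the following holds for every $s$ and every set $S$ valid for $s$ with $|S|\le n^a$. There are $b\in[0,a]$ and $S'\subseteq S$ with $|S'|=n^b$ such that*

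$$cz_u+\sqrt b\ \ge\ cz_s+\sqrt{1-a}-\varepsilon\qquad\text{for all }u\in S'.\tag{2}$$

*Proof.* We may assume $\varepsilon<\sqrt{1-a}$. Put $y=\sqrt{1-a}-\varepsilon/2$ and $T=\{t\neq s:w_{st}\ge y\}$. Then $|T|=n^{1-y^2+o(1)}$, and $1-y^2>a$.

If $u$ precedes $s$ in the ranking of some $t\in T\setminus\{u\}$, then $w_{ut}\ge y+cz_s-cz_u$. Write $\theta_u=(y+cz_s-cz_u)_+$. Validity and Lemma 3.3(c) give

$$|T|\le n^{o(1)}\Big(|S|+n^{1-y^2}\sum_{u\in S}n^{-\theta_u^2}\Big).$$

The term $|S|$ is polynomially smaller than $|T|$. Hence $\sum_{u\in S}n^{-\theta_u^2}\ge n^{-o(1)}$.

List $S$ as $u_1,u_2,\dots$ by decreasing height. Since $\sum_{j\le n}1/j\le1+L$, some $j$ satisfies $n^{-\theta_{u_j}^2}\ge n^{-o(1)}/j$. Writing $j=n^b$, we get $\theta_{u_j}\le\sqrt b+o(1)$. Thus (2) holds for $u_j$, and so for all of $S'=\{u_1,\dots,u_j\}$. ∎

**Theorem 3.6.** *Whp, $\deg(s)=n^{\delta(z_s)+o(1)}$ for all points $s$ simultaneously.*

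*Proof.* Fix a large integer $M$ and put $a_i=i/M$. Choose $\varepsilon>0$ so that $g(a_{i+1})-g(a_i)>2\varepsilon/c$ for all $0\le i<M$. Given $s$, let $i=\lfloor M\delta(z_s)\rfloor$ and

$$a(s)=a_{i+2}.\tag{3}$$

Since $z_s\le 1+o(1)$ and $\delta(1)<1$, we have $a(s)<1$ when $M$ is large. As $z_s\le g(a_{i+1})$, Lemma 3.4 shows that $S_{a(s)}(s)$ is valid. Hence $\deg(s)\le n^{a_{i+2}+o(1)}$.

Conversely, suppose that $i\ge2$ and $\deg(s)\le n^{a_{i-1}}$. Apply Lemma 3.5 with $a=a_{i-1}$. By Lemma 3.3(b), the lowest point of $S'$ has height at most $\sqrt{1-b}+o(1)$. Then (2) gives

$$H(a)+o(1)\ge cz_s+\sqrt{1-a}-\varepsilon.$$

This means $z_s\le g(a_{i-1})+\varepsilon/c+o(1)<g(a_i)$, which contradicts $\delta(z_s)\ge a_i$.

Therefore $|\log_n\deg(s)-\delta(z_s)|\le2/M+o(1)$, and $M$ is arbitrary. ∎

We can now check that the CFOF bound is tight. For fixed $0<\theta<\sigma$, each target has $n^{1-\theta^2/\sigma^2+o(1)}$ points of affinity at least $\theta$. In the setting of Lemma 3.4(c), with $\varepsilon$ small, take $\theta=H(a)-3\varepsilon/2$ and $k=\lfloor n^{1-\theta^2/\sigma^2}\rfloor$. Each set $\mathrm{NN}_k(t)\setminus\{t\}$ then contains all points of affinity at least $H(a)-\varepsilon$, and none of affinity below $H(a)-2\varepsilon$. So both $\tau_k$ and $N_k(s)$ are at most $n^{a+o(1)}$. Theorem 2.2 with $\varrho n=N_k(s)+1$ recovers the upper bound of Theorem 3.6.

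### 3.4 The effect of the data kurtosis

High points need more edges, but there are fewer of them. Balancing the two effects gives the main result.

**Theorem 3.7.** *Whp $D_n=n^{\alpha(\kappa)+o(1)}$, where*

$$\alpha(\kappa)=\frac{(1-c)_+}{1+\sigma}=\frac{\big(2-\sqrt{\kappa-1}\big)_+}{2+\sqrt{\kappa+3}}.$$

*Proof.* For fixed $\zeta\in[0,1)$, the number of points of height at least $\zeta$ is $n^{1-\zeta^2+o(1)}$. The function $\delta$ is continuous and nondecreasing. Summing Theorem 3.6 over an arbitrarily fine grid of heights gives

$$\log_nD_n=\max_{0\le z\le1}\big(\delta(z)-z^2\big)+o(1).\tag{4}$$

The value at $z=0$ is nonnegative. For $z\le g(0)$ the value is $-z^2$. For the remaining $z$, write $a=\delta(z)$, $p=\sqrt a$ and $q=\sqrt{1-a}$. There are three cases.

*Case 1: $a\ge1/\sigma^2$.* Here $\sigma=cz+q\le\sigma\sqrt{z^2+q^2}$. Hence $a-z^2=1-q^2-z^2\le0$, with equality only if $z=c/\sigma$.

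*Case 2: $a\le1/\sigma^2$ and $c\ge1$.* Here $a\le1/2$, so $cz=p+(c-1)q\ge cp$. Hence $a-z^2\le0$, and the inequality is strict if $c>1$. The first two cases prove the theorem for $\kappa\ge5$.

*Case 3: $a\le1/\sigma^2$ and $c<1$.* Here $p=cz+(1-c)q$. Let $\alpha=(1-c)/(1+\sigma)$. Since $\sigma^2-c^2=1$,

$$c^2+\frac{(1-c)^2}{\alpha}=(1+\sigma)(\sigma-c)=\frac1{1-\alpha}.$$

Cauchy–Schwarz then gives $(1-\alpha)p^2\le z^2+\alpha q^2$. As $p^2+q^2=1$, this says $a-z^2\le\alpha$.

Equality holds when $p=(\sigma-c)q$ and $z=cq/(1+\sigma)$. This choice is admissible, since it has $a<1/2<1/\sigma^2$ and $0<z<1$. ∎

For later use we record what the first two cases show:

$$\text{if }\kappa>5,\quad\text{then }\delta(z)<z^2\ \text{ for all }0<z<c/\sigma.\tag{5}$$

The table lists some values, with exponents rounded and $o(1)$ terms omitted. Its last column comes from Section 3.6 and its last two rows from Section 4.

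| Coordinates | $\kappa$ | Optimal average degree | Pruned graph, at least |
|---|---|---|---|
| Uniform | 1.8 | $n^{0.264}$ | $n^{0.364}$ |
| Bernoulli(1/4) | 2.33 | $n^{0.196}$ | $n^{0.286}$ |
| Gaussian | 3 | $n^{0.132}$ | $n^{0.2}$ |
| Bernoulli(1/10) | 8.11 | 3 | – |
| Bernoulli(1/20) | 18.05 | 2 | – |

### 3.5 The hub highway property

Lemma 3.5 shows that sparse graphs contain edges to hubs. To show that greedy routing takes those edges, we need the best inner product that an arbitrary set offers to a typical target.

**Lemma 3.8.** *Fix $\varepsilon>0$. Whp, for every nonempty set $S$ of at most $\sqrt n$ points, all but $o(n)$ targets $t\notin S$ satisfy*

$$\Big|\max_{u\in S}w_{ut}-\sqrt{\log_n|S|}\Big|\le5\varepsilon.$$

*Proof.* Fix a regular family $y_1,\dots,y_j$ with $j=n^b\le\sqrt n$, and let $Z=\max_iw(X,y_i)$. Let $\theta$ be the largest multiple of $\varepsilon$ not exceeding $\sqrt b$. It takes finitely many values, so Lemma 3.2 applies uniformly.

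A union bound gives $\Pr[Z\ge\theta+2\varepsilon]\le n^{-\varepsilon^2+o(1)}$. Next let $R=|\{i:w(X,y_i)\ge\theta\}|$. Then $\mathbf ER=n^{b-\theta^2+o(1)}$ and $\mathbf ER^2\le n^{2(b-\theta^2)+o(1)}$, so

$$\Pr[Z\ge\theta]\ge(\mathbf ER)^2/\mathbf ER^2\ge n^{-o(1)}.\tag{6}$$

We now show that $Z$ concentrates. Choose a constant $B>0$ such that

$$\xi''=\xi\mathbf 1_{|\xi|>B}-\mathbf E[\xi\mathbf 1_{|\xi|>B}]$$

has variance at most $\varepsilon^2/3$. Split $X=X'+X''$ accordingly, coordinate by coordinate. The computation of Lemma 3.2, with $p=0$ and $\xi''$ in place of $\xi$, gives

$$\ln\mathbf Ee^{\lambda Lw(X'',y_i)}\le L\big(\lambda^2\varepsilon^2/12+o(1)\big).$$

Taking $\lambda=\pm6/\varepsilon$ yields $\Pr[|w(X'',y_i)|>\varepsilon]\le n^{-3+o(1)}$. Hence $Z'=\max_iw(X',y_i)$ is within $\varepsilon$ of $Z$ except with probability $n^{-2}$.

Talagrand's inequality [19] states that a convex $\ell$-Lipschitz function of independent variables, each in an interval of length $2B$, deviates from its median by $\varepsilon$ or more with probability at most $4\exp(-\varepsilon^2/(16B^2\ell^2))$. It applies to $Z'$ with $\ell=L^{-1/2}$. So $Z$ lies in a fixed interval of length $4\varepsilon$ except with probability $n^{-\Omega(1)}$. By (6), the right end of this interval is at least $\theta$. Together with the upper tail, this gives

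$$\Pr\big[|Z-\sqrt b|>5\varepsilon\big]\le n^{-\Omega(1)}.$$

Finally, condition on the points of $S$. The other points are independent, so more than $n/L$ of them fail with probability at most $e^{-n/L}$. A union bound over the at most $n^{\sqrt n}$ sets $S$ completes the proof. ∎

**Theorem 3.9 (Hub highway).** *Fix $\beta\in(0,1/2)$ and*

$$0<\zeta<\Delta(\beta):=\frac{2\big(\sqrt{1-\beta}-\sqrt\beta\big)}{\sqrt{\kappa-1}}.$$

*Whp every navigable graph on the dataset has the following properties.*

*(a) If $s$ has out-degree at most $n^\beta$, then for all but $o(n)$ targets the greedy step from $s$ goes to a point of height at least $z_s+\zeta$.*

*(b) If the average degree is at most $n^\beta$, then all but $o(n^2)$ of the routes between pairs of points enter $\{u:z_u\ge\zeta\}$ at their first step. For $\zeta<1$ this set has $n^{1-\zeta^2+o(1)}$ points, each of out-degree at least $n^{\delta(\zeta)-o(1)}$.*

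*Proof.* (a) Let $S$ be the out-neighborhood of $s$. Take $S'$ and $b$ from Lemma 3.5 with $a=\beta$. Apply Lemma 3.8 to both $S'$ and $S$. For all but $o(n)$ targets $t$, we have $t\notin S$, and the greedy choice $v$ satisfies

$$A_{vt}\ge\max_{u\in S'}A_{ut}\ge cz_s+\sqrt{1-\beta}-6\varepsilon,\qquad w_{vt}\le\sqrt\beta+5\varepsilon.$$

Subtracting gives $z_v\ge z_s+\Delta(\beta)-11\varepsilon/c$. Take $\varepsilon$ small.

(b) Choose $\beta'\in(\beta,1/2)$ and $\eta>0$ with $\zeta+\eta<\Delta(\beta')$. All but $o(n)$ points have out-degree at most $n^{\beta'}$ and height at least $-\eta$. Apply (a) to them, with $\beta'$ and $\zeta+\eta$. The last sentence follows from Lemma 3.3 and Theorem 3.6. ∎

By (a), heights act as the layers of a hierarchy that no sparse navigable graph can avoid. As an example, consider Gaussian data and any navigable graph of average degree at most $n^{0.14}$. Almost all routes then enter a set of at most $n^{0.39}$ points at their first step, and each of these points has at least $n^{0.55}$ out-edges.

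### 3.6 On the sparsity of pruning-based graphs

The pruning rule of Arya and Mount [3] scans all points by increasing distance from $s$. It discards $t$ if an already retained point is closer to $t$ than $s$ is. Versions of this rule select the edges of HNSW, NSG and DiskANN. Our result concerns the rule applied to the full list of candidates.

Say that $u\neq s,t$ *blocks* the pair $(s,t)$ if $x_u$ is within distance $\|x_s-x_t\|$ of both $x_s$ and $x_t$. Unblocked pairs are edges of the relative neighborhood graph [20], and the pruning rule retains all of them.

**Theorem 3.10.** *Let $1<\kappa<5$. Whp every graph containing all unblocked pairs has average degree at least $n^{(5-\kappa)/(\kappa+7)-o(1)}$. This exponent is strictly larger than $\alpha(\kappa)$.*

*Proof.* Take $\theta$ slightly larger than $\sqrt{(1+2c^2)/2}$. Put

$$\zeta=\frac{c\theta}{2+c^2},\qquad y=\frac{2\theta}{2+c^2},\qquad J=2\zeta^2+y^2=\frac{2\theta^2}{2+c^2}.$$

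Then $c\zeta+y=\theta$. Since $c<1$, we may assume $J<1$.

Call $(s,t)$ *close* if $z_s\ge\zeta$, $z_t\ge\zeta$ and $w_{st}\ge y$. A given pair is close with probability $n^{-J+o(1)}$. Two applications of Lemma 3.3 show that whp there are $n^{2-J+o(1)}$ close pairs.

If $u$ blocks a close pair, then $A_{ut}\ge\theta$ and $A_{us}\ge\theta$. Hence $2cz_u+w_{us}+w_{ut}\ge2\theta$. This half-space has $I=2\theta^2/(1+2c^2)>1$. The expected number of blocked close pairs is therefore at most $n^{2-J+(1-I)+o(1)}$. By Markov's inequality, whp almost all close pairs are unblocked.

As $\theta$ decreases to its limit, $1-J$ tends to

$$\frac{1-c^2}{2+c^2}=\frac{5-\kappa}{\kappa+7}.$$

This exceeds $(1-c)/(1+\sigma)$, because $(1+c)(1+\sigma)\ge2+2c>2+c^2$. ∎

## 4 The Highway Graphs

We now give single-layer graphs with short routes (Section 4.1), find the optimal constant for $\kappa>5$ (Section 4.2), and discuss costs (Section 4.3).

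### 4.1 The constructions

Let $G_M$ be the graph in which $s$ has out-neighborhood $S_{a(s)}(s)$, with $a(s)$ as in (3).

**Theorem 4.1.** *For every $\kappa>1$ and every large fixed $M$, whp $G_M$ is navigable and has average degree at most $n^{\alpha(\kappa)+2/M+o(1)}$. All its greedy routes have $O(1)$ hops, with a constant depending only on $\kappa$ and $M$.*

*Proof.* The first two claims follow from the proofs of Theorems 3.6 and 3.7. By Lemma 3.4(c), each hop either reaches the target or raises the affinity by a fixed amount. Affinities are bounded by Lemma 3.3(a). ∎

Now let $\kappa>5$. Put $m=\lfloor4/(\kappa-5)\rfloor+1$, which is the least integer with $c^2m/(m+1)>1$. Since $c>1$, we can fix $\zeta_0$ with $1/\sqrt2<\zeta_0<c/\sigma$. Fix a small $\eta>0$ and then a large $M$. Let $u_1,\dots,u_m$ be the $m$ highest points. The graph $G^*$ treats three classes of points separately.

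1. **Ordinary points, $z_s\le\eta$.** Link $s$ to $u_1,\dots,u_m$. Add an *exceptional* edge to each further target $t$ for which $A_{u_it}<A_{st}+\eta$ for all $i$.
2. **Intermediate points, $\eta<z_s<\zeta_0$.** Link $s$ to $S_{a(s)}(s)$.
3. **Highway points, $z_s\ge\zeta_0$.** Link all highway points to one another. For every $t$ off the highway, add an edge to $t$ from the first highway point in its ranking.

**Theorem 4.2.** *Let $\kappa>5$. Whp $G^*$ is navigable, has $(m+1+o(1))n$ edges, and has greedy routes of $O(1)$ hops. Moreover, for an independent query $X$, whp greedy search reaches the exact nearest neighbor of $X$ within two hops from all but $o(n)$ starting points.*

*Proof.* *Routes.* A step from an ordinary or intermediate point reaches the target or raises the affinity by a fixed amount. A step from a highway point goes to the first highway point $h$ in the target's ranking, or to a point ranked before $h$. The point $h$ is the target or has an edge to it. Hence routing always succeeds, at most two steps start on the highway, and the number of steps is bounded.

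*Exceptional edges.* Whp $z_{u_i}\ge1-\eta$ for all $i$. An exceptional edge $(s,t)$ then requires

$$w_{st}-w_{u_it}\ge\theta:=c-(2c+1)\eta\qquad\text{for all }i\le m.\tag{7}$$

The set $\{w_0-w_i\ge\theta\text{ for all }i\le m\}$ has $I=\theta^2m/(m+1)$, attained at $w_0=m\theta/(m+1)$ and $w_i=-\theta/(m+1)$.

The $u_i$ depend on the data, so we count all tuples of distinct points $(u_1,\dots,u_m,s,t)$ that satisfy (7) and $z_{u_i}\ge1-\eta$ for all $i$. By Lemma 3.2 their expected number is at most

$$n^{2+2m\eta-\theta^2m/(m+1)+o(1)}.$$

For small $\eta$ the exponent is below one. So whp there are $n^{1-\Omega(1)}$ exceptional edges.

*Other edges.* All but $o(n)$ points are ordinary, and each of them has $m$ non-exceptional edges. By (5), $\delta(z)-z^2$ has a negative maximum on $[\eta,\zeta_0]$. Summing as in (4), the intermediate points have $n^{1-\Omega(1)}$ edges in total when $M$ is large. The highway has $n^{1-\zeta_0^2+o(1)}=o(\sqrt n)$ points, so its clique has $o(n)$ edges. It has $n-o(n)$ further out-edges. The total is $(m+1+o(1))n$.

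*Independent query.* Condition on $X$, which is regular whp. The half-plane $\{cz+w\ge\sigma-\eta\}$ has $I<1$, so whp some point has affinity at least $\sigma-\eta$ to $X$. For $\eta=0$ this half-plane meets the closed unit disk only at $(c,1)/\sigma$. Hence, for small $\eta$, its part with $z\le\zeta_0$ has $I>1$ and whp contains no data point. So the nearest neighbor of $X$ lies on the highway.

All but $o(n)$ starting points $s$ are ordinary, have no exceptional edge, and satisfy $w(X,x_s)\le\eta$. Their affinity to $X$ is at most $(c+1)\eta$. Given the data, $w(X,x_{u_1})$ has mean zero and variance $O(1/L)$, so whp $u_1$ has affinity at least $c(1-\eta)-\eta$. The first hop therefore goes to some $u_i$, which lies on the highway. That point is the nearest neighbor or is linked to it. ∎

### 4.2 Optimality

**Theorem 4.3.** *Let $\kappa>5$. Whp*

$$\Big\lceil\frac4{\kappa-5}\Big\rceil+1-o(1)\ \le\ D_n\ \le\ \Big\lfloor\frac4{\kappa-5}\Big\rfloor+2+o(1).$$

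*The two bounds agree unless $4/(\kappa-5)$ is an integer.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound put $j=\lceil4/(\kappa-5)\rceil-1$, so that $c^2j/(j+1)<1$. Fix a small $\eta>0$.

We first show that every $s$ with $|z_s|\le\eta$ has $\deg(s)\ge j+1$. This is trivial if $j=0$. Otherwise the set $\{w_0-w_i\ge c(1+3\eta)\text{ for all }i\le j\}$ has $I<1$. By Lemma 3.3, whp for all distinct $s,v_1,\dots,v_j$ there is another point $t$ with

$$w_{st}-w_{v_it}\ge c(1+3\eta)\qquad\text{for all }i.$$

Since $z_{v_i}\le1+\eta$, we get $A_{st}-A_{v_it}\ge c\eta>0$ for all $i$. So no set of $j$ points is valid for $s$. Points with $|z_s|\le\eta$ therefore need $(j+1-o(1))n$ edges in total.

Next, let $s$ be the point ranked second by a target $t$. Only $t$ precedes $s$, so every navigable graph contains the edge $(s,t)$. By Lemma 3.4(a) with $a=1/\sigma^2$, we have $A_{st}\ge\sigma-\eta$. If also $z_s\le\eta$, then $w_{st}\ge\sigma-(c+1)\eta>1$. By Lemma 3.2 the expected number of pairs with such an inner product is $o(n)$.

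Hence $n-o(n)$ of these forced edges start at points of height above $\eta$, and were not counted before. The total is at least $(j+2-o(1))n$. ∎

### 4.3 Temporal and spatial cost

Given the mean, variance and kurtosis of the coordinates, both graphs can be built from the norms and inner products in time $O(n^2d)$. The graph $G_M$ stores at most $n^{1+\alpha(\kappa)+2/M+o(1)}$ edges, and $G^*$ stores $O(n)$ edges.

A hop costs one distance evaluation per out-neighbor. Out-degrees in $G_M$ are at most $n^{\delta(1)+2/M+o(1)}$. In $G^*$, apply Lemma 3.4(a) with $a=1-\zeta_0^2$. It shows that an edge $(s,t)$ leaving the highway has $A_{st}\ge\sigma-o(1)$, and hence $w_{st}\ge\sigma-c-o(1)$. So each highway point has at most $n^{1-(\sigma-c)^2+o(1)}$ such edges. Every route in either graph therefore takes $n^{1-\Omega(1)}$ distance evaluations.

Hubs lower the average degree but raise the maximum degree. Indeed $H(1/2)<c+1/\sqrt2$, so $\delta(1)>1/2$. By Theorem 3.6, the highest point needs polynomially more than $\sqrt n$ out-edges in every navigable graph.

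## 5 Conclusions

We determined the sparsity of navigable graphs on high-dimensional data with i.i.d. sub-Gaussian coordinates. The degree a point needs is governed by its standardized squared norm, and it is attained, up to a factor $n^{o(1)}$, by the adaptive neighborhood width of CFOF. The optimal average degree is polynomial for $\kappa<5$, with an explicit exponent, and bounded for $\kappa>5$. Hub routing suffices to break the $\sqrt n$ barrier, and every navigable graph that breaks it by a polynomial factor uses hub routing.

The hub highway hypothesis was stated informally in [14]. Theorems 3.9, 4.1 and 4.2 establish a precise version of it for navigable graphs in this model. They are asymptotic, and they do not cover graphs that are only approximately navigable, as practical indexes often are. Open cases include the exact order of $D_n$ at $\kappa=5$, its limit when $4/(\kappa-5)$ is an integer, the regime $d=\Theta(\log n)$, and dependent coordinates.
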